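# Exact Energy-Based Voronoi Neighbors in Constant and Nonuniform Flow Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicles in a current can share tasks by assigning each location to the vehicle that reaches it with the least energy. For constant planar flows and quadratic power consumption, Ru and Martínez proved that the Voronoi neighbors of a vehicle are among the vehicles dominated by no other. We replace this inclusion by an equality, assuming that no vehicle is directly downstream of another. In the plane, the neighbors are exactly the vehicles dominated by no set of at most two others. This holds for every power law $|U|^\gamma$ with $\gamma>1$ and every steady $C^2$ flow of at most linear growth that satisfies a through-flow condition. The neighbor graph is then outerplanar, so the average number of neighbors is always below 4. For constant flows and quadratic power in $\mathbb R^d$, sets of $d$ vehicles suffice, smaller sets do not, and the neighbors can be read from one convex hull. A cell has worst-case complexity $\Theta(n^{\lfloor d/2\rfloor})$, against $\Theta(n^{\lceil d/2\rceil})$ for general additively weighted cells. Finally, we show that the average size of the earlier bound, observed to stay below 4.5 in the Ru–Martínez experiment, increases to $4\ln 3$.

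## I. Introduction

A vehicle in a river or an ocean current drifts downstream for free and pays for every other motion. The region that it can serve more cheaply than its teammates is therefore quite unlike a Euclidean Voronoi cell. To maintain this region, the vehicle needs to know which teammates determine its boundary.

Ru and Martínez [1] studied this question for a constant planar flow and quadratic power consumption. They characterized when one generator *dominates* another, that is, makes it redundant for the cell of a fixed generator $p^1$. Their main result [1, Theorem 3] is
$$\mathcal N_V(p^1)\subseteq \mathcal N_G(p^1),\tag{1}$$
where $\mathcal N_V$ is the set of Voronoi neighbors and $\mathcal N_G$ is the set of undominated generators. The gap in (1) can be large: we will see that $\mathcal N_G$ may contain all other generators when only two are neighbors. In this paper we close the gap, and we do so for a large class of nonuniform flows in which no formula for the energy is available. The extension to nonuniform flows was posed as a future direction in [1].

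Partitions in flows have also been studied for travel time [2], for a mixture of energy and time [3], and, recently, for the fixed-horizon energy of linear systems, which gives polyhedral cells [4]. As noted in [1], the constant-flow partition is an additively weighted Voronoi diagram. Such diagrams can be computed in $O(n\log n)$ time in the plane [5], and have complexity $O(n^{\lfloor d/2\rfloor+1})$ in $\mathbb R^d$ [6]. Boissonnat and Karavelas [7] related a single cell to a convex hull of spheres. They obtained the tight complexity $\Theta(n^{\lceil d/2\rceil})$ and the running time $O(n\log n+n^{\lceil d/2\rceil})$. Our treatment of constant flows adapts the lifting and inversion ideas of [6], [7], which do not apply to general flows. There we borrow the viewpoint of abstract Voronoi diagrams [8], in particular those with unbounded regions and a tree structure [9], [10]. That theory takes the topology of bisectors and regions as axioms, whereas here it must be derived from the control problem.

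We make four contributions, all for generators none of which is downstream of another.

i) For planar flows satisfying Assumption 1 below and every exponent $\gamma>1$, dominance by pairs characterizes the neighbors exactly. There are at most $2n-3$ neighboring pairs (Theorem 1).

ii) For constant flows and quadratic power in $\mathbb R^d$, we give an explicit test for dominance by any set (Theorem 2). It lowers the bound of [7] for one cell by a factor of $n$ in odd dimensions, and the bound of [6] for the whole partition by a factor of $n$ in even dimensions $d\ge4$ (Corollary 1).

iii) In the same model, a cell with $h$ neighbors can be computed in $O(n\log(h+1))$ time for $d\le3$, whereas the bound of [7] is quadratic for $d=3$. In the plane, the exact neighbors can be maintained in $O(\log n)$ amortized time per update, whereas [1] maintains a superset in $O(n)$ time (Theorem 3).

iv) In the same model, we compute the expectation that was simulated in [1]. For a typical vehicle in a uniformly deployed planar group, the mean of $|\mathcal N_G|$ exceeds that of $|\mathcal N_V|$ by the asymptotic factor $2\ln2$ (Theorem 4).

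Section II states the problem, and Section III studies optimal trajectories and bisectors. Sections IV and V characterize the neighbors in planar flows and in constant flows, respectively. Section VI gives algorithms, Section VII treats random generators, and Section VIII concludes. The proofs are collected in the Appendix.

## II. Problem Formulation

A vehicle moves in $\mathbb R^d$, $d\ge2$, according to $\dot q=v(q)+U$, where $v$ is the flow and $U$ is an unconstrained control. We write $p=(x_p,y_p)\in\mathbb R\times\mathbb R^{d-1}$ and $e_1=(1,0)$. Constants in $O(\cdot)$ may depend on $d$.

**Assumption 1.** The field $v$ is $C^2$, and there are a constant $M$ and a $C^1$ function $\psi$ such that, for all $q$,
$$|v(q)|\le M(1+|q|),\qquad |\nabla\psi(q)|\le M,\qquad \nabla\psi(q)\cdot v(q)\ge1 .$$

The existence of $\psi$ is the through-flow condition. Any bounded $C^2$ flow whose component in some fixed direction has a positive lower bound qualifies, with $\psi$ linear. Sheared and meandering currents are thus allowed.

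**Definition 1.** Fix $\gamma>1$. The energy metric is
$$J(p,q)=\inf\int_0^T|U|^\gamma\,dt,$$
over all $T\ge0$ and all $U\in L^\gamma$ that steer $p$ to $q$ in time $T$.

The *constant quadratic model* is the case $v=Be_1$, $B>0$, $\gamma=2$. In this model the least energy for a given $T>0$ is $|q-p-BTe_1|^2/T$. Minimizing over $T$ gives, as in [1],
$$J(p,q)=2B\,j(q-p),\qquad j(w)=|w|-x_w .\tag{2}$$

Let $P=\{p^1,\dots,p^n\}$, $n\ge2$, be distinct generators, and let $\mathbb P=P\setminus\{p^1\}$. A point is *downstream* of $p$ if it lies on the forward orbit of $p$ under $\dot q=v(q)$.

**Assumption 2.** No generator is downstream of another.

**Remark 1.** In [1] it is only assumed that $p^1$ is downstream of no other generator. However, if $p$ is downstream of $r$, then $J(r,\cdot)\le J(p,\cdot)$. Deleting $p$ thus changes no other cell, and nothing is lost by Assumption 2. ◇

**Definition 2.** The cell of $p\in P$ is $V(p)=\{q: J(p,q)\le J(r,q)\text{ for all }r\in P\setminus\{p\}\}$. The *strict cell* $W(p)$ is defined by strict inequalities. In the plane, two generators are *Voronoi neighbors* if their cells share more than one point. For $d\ge3$, they are neighbors if the intersection has dimension $d-1$. This relation defines the *neighbor graph* on $P$, and $\mathcal N_V(p)$ denotes the set of neighbors of $p$.

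**Definition 3.** For $S\subseteq\mathbb P$, let $V(p^1|S)=\{q:J(p^1,q)\le J(r,q)\text{ for all }r\in S\}$. The set $S$ *dominates* $p\in\mathbb P\setminus S$, written $S\succ p$, if $V(p^1|S)=V(p^1|S\cup\{p\})$. Let $\mathcal N_k(p^1)$ consist of the points of $\mathbb P$ dominated by no set of at most $k$ other points.

Thus $\mathcal N_G=\mathcal N_1\supseteq\mathcal N_2\supseteq\cdots$.

**Problem 1.** Find the least $k$ for which $\mathcal N_V(p^1)=\mathcal N_k(p^1)$ always holds, and determine how large this set is and how fast it can be computed.

## III. Energy-Based Metric and Voronoi Partition with Two or Three Generators

### A. Optimal Trajectories and Cells

In place of a formula for $J$, we use the fact that optimal trajectories exist and cannot merge.

**Proposition 1.** Suppose that Assumption 1 holds.

(a) The function $J$ is finite and continuous, and the infimum is attained. In particular, $J(p,q)=0$ iff $q$ is downstream of $p$.

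(b) If two optimal trajectories, with their final times aligned, coincide on a final interval of positive length, then one is a final part of the other.

**Proposition 2.** Suppose that Assumptions 1 and 2 hold, and let $p\in P$. Every optimal trajectory from $p$ to a point of $V(p)$ lies in $W(p)$ before its final time. The set $W(p)$ is open and connected. It contains the forward orbit of $p$, and this orbit tends to infinity.

### B. Two or Three Generators

Let $\Gamma(p,r)=\{q:J(p,q)=J(r,q)\}$ be the bisector of two generators.

**Proposition 3.** Suppose that $d=2$ and that Assumptions 1 and 2 hold.

(a) The bisector of two generators is homeomorphic to $\mathbb R$.

(b) At most one point has equal energy from three given generators.

Planarity alone would allow two points in (b). The flow carries every vehicle to infinity within its own cell, so the point at infinity takes the place of one of them.

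## IV. Exact Characterization of Voronoi Neighbors in Planar Flows

By Proposition 3, each third generator confines the common boundary of two cells to an interval of their bisector. An intersection of finitely many intervals is determined by two of them. This leads to the main result.

**Theorem 1.** Let $d=2$ and $\gamma>1$, and suppose that Assumptions 1 and 2 hold.

(a) We have
$$\mathcal N_V(p^1)=\mathcal N_2(p^1)\qquad\text{and}\qquad V(p^1)=V(p^1|\mathcal N_2(p^1)).$$

(b) The neighbor graph is outerplanar. In particular,
$$\sum_{i=1}^n|\mathcal N_V(p^i)|\le4n-6 .$$

Since $\mathcal N_2\subseteq\mathcal N_G$, part (a) implies (1), now for all these flows and exponents. Whenever a generator fails to be a neighbor of $p^1$, it already fails in a subconfiguration of at most four generators. Both parts are sharp by Proposition 4 below.

**Remark 2.** The through-flow condition cannot simply be omitted. For the sink $v(q)=-q$ and $\gamma=2$, the least energy in time $T$ is $2|q-e^{-T}p|^2/(1-e^{-2T})$. Hence $J(p,q)=2|q|^2$ whenever $p\cdot q\le0$. If the generators lie on distinct rays in the positive quadrant, then every cell contains the negative quadrant, and the neighbor graph is complete. ◇

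## V. Convex Hull Characterization in Constant Flows

### A. Dominance by Sets

Sections V–VII concern the constant quadratic model, in which Assumption 2 says that the vectors $y_p$ are distinct. Translate $p^1$ to the origin and define
$$\phi(p)=\frac{p}{|y_p|^2},\qquad K_S=\operatorname{conv}\big(\{0\}\cup\phi(S)\big)+\mathbb R_+e_1,\qquad K=K_{\mathbb P},$$
where $\mathbb R_+=[0,\infty)$. The map $\phi$ is an involution of $\{p:y_p\ne0\}$. The polar of $K_S$ is
$$K_S^\circ=\{u:\ x_u\le0,\ u\cdot\phi(r)\le1\text{ for all }r\in S\}.$$

**Theorem 2.** Consider the constant quadratic model in $\mathbb R^d$ under Assumption 2.

(a) The map $\omega(q)=2(-j(q),\,y_q)$ takes $V(p^1|S)\setminus\mathbb R_+e_1$ homeomorphically onto $K_S^\circ\cap\{x_u<0\}$.

(b) $S\succ p$ iff $\phi(p)\in K_S$.

(c) $\mathcal N_V(p^1)=\mathcal N_d(p^1)=\{p\in\mathbb P:\ \phi(p)\text{ is a vertex of }K\}$.

**Remark 3.** For $S=\{r\}$, part (b) reads
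$$\{r\}\succ p\iff p=\lambda r+\mu e_1\ \text{ for some }\lambda\ge1,\ \mu\ge0.\tag{3}$$
In the plane this recovers [1, Theorem 2 and Corollary 1]. ◇

**Example 1.** Let $\mathbb P=\{(-i^2,i):1\le i\le n-1\}$ with $n\ge3$. The images $(-1,1/i)$ under $\phi$ lie on a segment, so only the first and last points are neighbors of the origin. By (3), however, $\mathcal N_G(p^1)=\mathbb P$. ◇

### B. Sharpness and Complexity

**Proposition 4.** The following hold in the constant quadratic model, with configurations that satisfy Assumption 2.

(a) For all $d\ge2$ and $n\ge d+1$, there is a configuration with $\mathcal N_{d-1}(p^1)=\mathbb P$ and $|\mathcal N_V(p^1)|=d$.

(b) For $d=2$, every maximal outerplanar graph is a neighbor graph.

A *face* of the partition is a nonempty set consisting of all points with a given set of cheapest generators. By Theorem 2(a), each face shared by two or more cells is homeomorphic to a convex set.

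**Corollary 1.** Under the hypotheses of Theorem 2, a cell has $O(n^{\lfloor d/2\rfloor})$ faces, and this order is attained. The whole partition has $O(n^{\lceil d/2\rceil})$ faces.

## VI. Calculation of the Voronoi Neighbors: Algorithms

### A. Static Case

A projective map turns $K$ into a bounded polytope, so a standard convex hull routine applies.

**Algorithm 1** (exact neighbor calculation, with $p^1=0$).

1. Choose $c>0$ such that $c|y_p|^2+x_p>0$ for all $p\in\mathbb P$.
2. Set $\hat p=p/(c|y_p|^2+x_p)$ for each $p\in\mathbb P$.
3. Compute the convex hull of $0$, $e_1$ and the points $\hat p$.
4. Output those $p$ for which $\hat p$ is a vertex.

### B. Dynamic Case

As in [1], let $d=2$, keep $p^1$ fixed, and let points of $\mathbb P$ be inserted and deleted. We store $\{0\}\cup\phi(\mathbb P)$ in a dynamic convex hull structure. The neighbors are read from the upstream chain between the highest and lowest vertices.

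**Theorem 3.** Assume the hypotheses of Theorem 2 and unit-cost real arithmetic, and let $h=|\mathcal N_V(p^1)|$.

(a) The set $\mathcal N_V(p^1)$ and the faces of $V(p^1)$ can be computed in $O(n\log(h+1))$ time for $d=2,3$, and in $O(n^{\lfloor d/2\rfloor})$ time for $d\ge4$.

(b) For $d=2$, insertions and deletions in $\mathbb P$ can be processed in $O(\log n)$ amortized time and $O(n)$ space, so that $\mathcal N_V(p^1)$ can be listed at any moment in $O(h\log n)$ time.

## VII. Random Generators

The simulations in [1] place $p^1$ at the center of a square and draw the other generators uniformly. That experiment can be solved exactly.

**Theorem 4.** Consider the constant quadratic model, with $p^2,\dots,p^n$ independent and uniform in $[-1,1]^d$.

(a) If $d=2$ and $p^1=(a,b)\in(-1,1)^2$, then
$$\mathrm E|\mathcal N_G(p^1)|=\sum_{\pm}\int_{-1}^1\frac{2}{2+a+x}\left[1-\Big(1-\frac{(1\pm b)(2+a+x)}{8}\Big)^{n-1}\right]dx .\tag{4}$$
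As $n\to\infty$, this increases to $4\ln\frac{3+a}{1+a}$.

(b) If $d=2$ and $p^1$ is also uniform and independent of the others, then
$$\mathrm E|\mathcal N_G(p^1)|\to8\ln2\approx5.545,\qquad \mathrm E|\mathcal N_V(p^1)|=4-O\Big(\frac{\log n}{n}\Big).$$

(c) If $d\ge3$ and $p^1=0$, then $\mathcal N_G(p^1)=\mathbb P$ almost surely, whereas $\mathrm E|\mathcal N_V(p^1)|=O(1)$.

At the center of the square, the limit in (a) is $4\ln3\approx4.394$. This proves, for every $n$, the bound 4.5 observed in [1]. That bound depends on the position of $p^1$, since the limit diverges as $p^1$ approaches the upstream side. Part (c) shows that beyond the plane, dominance by single points almost surely discards nothing.

## VIII. Conclusions

Dominance by pairs determines the energy-based Voronoi neighbors exactly in smooth planar through-flows, for every exponent $\gamma>1$, and the neighbor graph is outerplanar. For constant flows and quadratic power, the test is explicit in every dimension and reduces to a convex hull of points. For nonuniform flows we do not give a closed form for the pair test, which requires evaluating $J$. Flows with banks, discontinuities or time dependence are not covered by our arguments.

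## Appendix

**Proof of Proposition 1.** (a) Concatenating controls gives the triangle inequality. Moving along a segment at unit speed shows that $J(p,q)\le C|p-q|$ on each bounded set. Hence $J$ is finite and continuous.

For a trajectory from $p$ to $q$ with duration $T$ and energy $E$, Assumption 1 and Hölder's inequality give
$$\psi(q)-\psi(p)\ge T-M\int_0^T|U|\,dt\ge T-MT^{1-1/\gamma}E^{1/\gamma}.$$
The durations $T_k$ in a minimizing sequence are therefore bounded by some $T^*$. Extend the controls $U_k$ by zero to $[0,T^*]$. The trajectories are uniformly bounded by Gronwall's inequality, and equicontinuous by Hölder's inequality. Along a subsequence, $T_k\to T$, the trajectories converge uniformly, and $U_k\to U$ weakly in $L^\gamma$. Passing to the limit in the integral form of the dynamics shows that $U$ steers $p$ to $q$ in time $T$. It is optimal by weak lower semicontinuity of the norm.

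(b) An optimal trajectory $\sigma$ of duration $T>0$ minimizes $\int_0^T|\dot\sigma-v(\sigma)|^\gamma dt$ with fixed endpoints. Put $\xi=|U|^{\gamma-2}U$, with $\xi=0$ where $U=0$. Vary $\sigma$ by a smooth function $\eta$ supported in $(0,T)$. The derivative of the integrand is dominated by $C(1+|U|)^{\gamma-1}$, so
$$\int_0^T\xi\cdot\big(\dot\eta-Dv(\sigma)\eta\big)\,dt=0 .$$
Thus $\xi$ has an absolutely continuous representative, and
$$\dot\xi=-Dv(\sigma)^{\mathsf T}\xi,\qquad \dot\sigma=v(\sigma)+|\xi|^{\frac{2-\gamma}{\gamma-1}}\xi,\tag{5}$$
where the last term is zero at $\xi=0$. The first equation is linear in $\xi$, so $\xi$ vanishes either identically or nowhere.

The two given trajectories have the same final value of $(\sigma,\xi)$. If this value has $\xi=0$, both solve $\dot\sigma=v(\sigma)$. Otherwise both solve (5) in the region $\xi\neq0$, where its right side is locally Lipschitz. In either case, backward uniqueness proves the claim. ∎

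**Proof of Proposition 2.** Let $\sigma:[0,T]\to\mathbb R^d$ be optimal from $p$ to $q\in V(p)$. Suppose that $J(r,\sigma(s))\le J(p,\sigma(s))$ for some $s<T$ and some generator $r\ne p$. Follow an optimal trajectory from $r$ to $\sigma(s)$, and then follow $\sigma$. The total energy is at most $J(p,q)\le J(r,q)$. So this trajectory is optimal and has the same energy as $\sigma$.

By Proposition 1(b), one of the two trajectories is a final part of the other. The remaining initial part joins the generators $p$ and $r$, in some order, with zero energy. This contradicts Assumption 2 and proves the first assertion.

By Assumption 2 and uniqueness for $\dot q=v(q)$, the forward orbits of the generators are disjoint. By Proposition 1(a), the orbit of $p$ therefore lies in $W(p)$. It tends to infinity because $\psi$ grows at rate at least one along it. Finally, $W(p)$ is open by continuity, and each of its points is joined to $p$ inside it by an optimal trajectory. ∎

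**Two topological facts.** We work in the sphere $\mathbb R^2\cup\{\infty\}$. A *domain* is a connected open set. A point $a\notin W$ is *accessible* from a domain $W$ if some path ends at $a$ and otherwise lies in $W$. Such a path can be taken to be an arc starting at any prescribed point of $W$. By Proposition 2, both $\infty$ and every point of $V(p)\setminus W(p)$ are accessible from $W(p)$.

(T1) *A compact subset of the sphere whose complement has exactly two components, and each of whose points is accessible from both, is a simple closed curve.* This is Schoenflies' converse of the Jordan curve theorem [11, Ch. VI].

(T2) *Take finitely many disjoint domains and finitely many points outside their union. A bipartite graph in which each edge joins a domain to a point accessible from it is planar.*

To see (T2), grow a tree in each domain from a base point. For each adjacent point in turn, follow an arc from that point towards the base point until it first meets the current tree. Different trees meet only at the given points, so their union is a plane graph. Contracting the edges not incident to the given points produces the bipartite graph.

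**Proof of Proposition 3.** (a) Apply Proposition 2 to the two generators alone. The complement of the compact set $\Gamma(p,r)\cup\{\infty\}$ consists of the two strict cells. These are disjoint domains, and every point of the set is accessible from both. By (T1) the set is a simple closed curve. Removing $\infty$ leaves a copy of $\mathbb R$.

(b) Apply Proposition 2 to the three generators alone. If two distinct points had equal energy from all three, then these points and $\infty$ would each be accessible from all three strict cells. By (T2), $K_{3,3}$ would be planar, which is false. ∎

**Proof of Theorem 1.** (a) Put $f_r=J(r,\cdot)-J(p^1,\cdot)$ for $r\in\mathbb P$. Fix $p\in\mathbb P$ and identify $\Gamma=\{f_p=0\}$ with $\mathbb R$. For $S\subseteq\mathbb P\setminus\{p\}$, let
$$I_S=\{q\in\Gamma:\ f_r(q)\ge0\text{ for all }r\in S\}.$$
For $r\ne p$, the continuous function $f_r$ has at most one zero on $\Gamma$, by Proposition 3(b). Hence $I_{\{r\}}$ is a closed interval, possibly empty, a single point, or unbounded. The same is true of $I_S$. We claim that
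$$S\not\succ p\iff I_S\text{ contains more than one point}.\tag{6}$$

Suppose that $S\not\succ p$. Then some $q\in V(p^1|S)$ has $f_p(q)<0$. Since $f_p(p^1)>0$, an optimal trajectory from $p^1$ to $q$ meets $\Gamma$ before its final time. By Proposition 2 for the generators $S\cup\{p^1\}$, all $f_r$ with $r\in S$ are positive at the meeting point. So $I_S$ contains a neighborhood of that point in $\Gamma$.

Conversely, suppose that $I_S$ has more than one point. It is then infinite, so it contains a point $q$ at which all $f_r$ with $r\in S$ are positive. By Proposition 2 for the generators $\{p^1,p\}$, there are points arbitrarily close to $q$ with $f_p<0$. Those close enough lie in $V(p^1|S)$, so $S\not\succ p$. This proves (6).

Now $I_{\mathbb P\setminus\{p\}}=V(p^1)\cap V(p)$. If $p$ is a neighbor, then every $I_S$ has more than one point, and no set dominates $p$. If $p$ is not a neighbor, we use the fact that the intersection of finitely many closed intervals equals the intersection of at most two of them. This gives a set $S$ with $|S|\le2$ and $|I_S|\le1$, and then $S\succ p$ by (6). Hence $\mathcal N_V(p^1)=\mathcal N_2(p^1)$.

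For the second identity, let $D$ be the strict cell of $p^1$ for the generators $\{p^1\}\cup\mathcal N_V(p^1)$. Let $F$ be the union of the sets $V(p^1)\cap V(p)$ over the non-neighbors $p\in\mathbb P$. Since $F$ is finite, $D\setminus F$ is connected. Within $D\setminus F$, the closed set $V(p^1)$ coincides with the open set $W(p^1)$, and it contains $p^1$. Therefore $D\setminus F\subseteq V(p^1)$. By Proposition 2, the closure of $D\setminus F$ is $V(p^1|\mathcal N_V(p^1))$, which is thus contained in $V(p^1)$. The reverse inclusion is immediate.

(b) By the proof of (a), neighboring cells share infinitely many points. Choose one common point for each neighboring pair, with all choices distinct. Apply (T2) to the strict cells, the chosen points and $\infty$. It shows that the neighbor graph remains planar after adding a vertex adjacent to all generators. This is equivalent to outerplanarity. If the neighbor graph has $m$ edges, Euler's bound gives $m+n\le3(n+1)-6$, so $2m\le4n-6$. ∎

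**Proof of Theorem 2.** For $\tau>0$ and any $w$,
$$\big(j(w)-\tau\big)\big(|w|+x_w+\tau\big)=|y_w|^2-2\tau x_w-\tau^2,\tag{7}$$
and the second factor on the left is positive.

(a) Let $q=(x,z)\notin\mathbb R_+e_1$ and $\tau=j(q)>0$. By (7), the equation $j(q)=\tau$ is equivalent to $x=(|z|^2-\tau^2)/(2\tau)$. So $\omega$ is a homeomorphism from $\mathbb R^d\setminus\mathbb R_+e_1$ onto $\{x_u<0\}$. Applying (7) to $w=q-p$ shows that $J(p,q)-J(p^1,q)$ has the same sign as
$$|y_p|^2-2z\cdot y_p+2\tau x_p=|y_p|^2\big(1-\omega(q)\cdot\phi(p)\big).\tag{8}$$
This proves (a).

(b) The ray $\mathbb R_+e_1$ lies in $W(p^1)$. By (a), $S\succ p$ therefore holds iff $u\cdot\phi(p)\le1$ on $K_S^\circ\cap\{x_u<0\}$. This set is nonempty, and hence dense in the convex set $K_S^\circ$. The condition thus says that $\phi(p)\in K_S^{\circ\circ}$. Since $K_S$ is closed, convex and contains $0$, we have $K_S^{\circ\circ}=K_S$.

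(c) By (8), $V(p^1)\cap V(p)$ is homeomorphic to the convex set
$$\{u\in K^\circ:\ x_u<0,\ u\cdot\phi(p)=1\}.$$
For every $d\ge2$, the point $p$ is a neighbor iff this set has dimension $d-1$. The polyhedron $K^\circ$ has nonempty interior, and its $n$ defining hyperplanes are distinct. So $p$ is a neighbor iff the inequality $u\cdot\phi(p)\le1$ defines a facet, that is, iff it is irredundant. By polarity this means $\phi(p)\notin K_{\mathbb P\setminus\{p\}}$, or equivalently that $\phi(p)$ is a vertex of $K$. In particular, no set dominates a neighbor.

Suppose that $p$ is not a neighbor, and let $Q=\operatorname{conv}(\{0\}\cup\phi(\mathbb P\setminus\{p\}))$. Take the largest $\mu\ge0$ with $\phi(p)-\mu e_1\in Q$. This point is not interior to $Q$ in $\mathbb R^d$, so it lies in a face of $Q$ of dimension at most $d-1$. By Carathéodory's theorem, it is a convex combination of at most $d$ vertices of $Q$. Hence $\phi(p)\in K_S$ for some $S\subseteq\mathbb P\setminus\{p\}$ with $|S|\le d$, and $p\notin\mathcal N_d(p^1)$. ∎

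**Proof of Proposition 4.** (a) Choose $n-1$ nonzero points $w_i\in\mathbb R^{d-1}$, any $d$ of them affinely independent, such that $d$ of them span a simplex containing the rest. Let $\mathbb P$ consist of the points $\phi((-1,w_i))$. Comparing first coordinates shows that $(-1,w_i)\in K_S$ iff $w_i$ lies in the convex hull of the points $w_l$ that correspond to $S$. This never happens for a set of at most $d-1$ other points. The neighbors correspond to the $d$ vertices of the simplex.

(b) First, generators with consecutive ordinates are always neighbors. Indeed, put the lower one at the origin and call the upper one $p$. Then $\phi(p)$ has a larger ordinate than every point of $K_{\mathbb P\setminus\{p\}}$.

A maximal outerplanar graph is a triangulated polygon with vertices $1,\dots,n$ in cyclic order. We realize it with increasing ordinates by induction, starting from a single edge. For $n\ge3$, the triangulation has a vertex $i\notin\{1,n\}$ of degree two. Realize the graph without $i$. By Proposition 3(b), each of its edges has a witness point at which exactly the two corresponding generators are cheapest.

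Insert $p^i$ with ordinate between those of $p^{i-1}$ and $p^{i+1}$. By (2), a sufficiently large abscissa makes $p^i$ strictly more expensive at every witness point. An arc of the bisector around each witness then survives, so all old edges persist. The two edges at $i$ are also present. This gives $2n-3$ edges, and Theorem 1(b) excludes any others. ∎

**Proof of Corollary 1.** By (8), the faces of $V(p^1)$ correspond to distinct faces of $K^\circ$. This is a $d$-dimensional polyhedron with at most $n$ facets, so it has $O(n^{\lfloor d/2\rfloor})$ faces by the upper bound theorem [12].

For the lower bound, take a cyclic $d$-polytope with $n-1$ vertices and with the origin in its interior. It has $\Theta(n^{\lfloor d/2\rfloor})$ facets [12]. After a generic rotation, its vertices have distinct nonzero $y$-parts and no facet is parallel to $e_1$. After a reflection if necessary, at least half of the outer facet normals have negative first coordinate. Let $\phi(\mathbb P)$ be the vertex set. Each of these facets gives a vertex of $K^\circ$ with $x_u<0$, and hence a face of $V(p^1)$.

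For the whole partition, let $q=(x,z)$ and $\tau=\min_{p\in P}j(q-p)$. If $\tau=0$, the cheapest generator is unique. If $\tau>0$, then (7) shows that the cheapest generators are exactly the minimizers over $p\in P$ of
$$2\tau x_p-2z\cdot y_p+|y_p|^2 .\tag{9}$$
These $n$ functions are affine in $(\tau,z)$. The region below their minimum is a $(d+1)$-dimensional polyhedron with at most $n$ facets. It has $O(n^{\lceil d/2\rceil})$ faces, which bounds the number of sets of minimizers. ∎

**Proof of Theorem 3.** (a) By the choice of $c$, the projective map $w\mapsto w/(c+x_w)$ has a positive denominator on $K$. It fixes $0$, sends $\phi(p)$ to $\hat p$, and sends the point at infinity in direction $e_1$ to $e_1$. So the faces of the hull in Step 3, other than the vertex $e_1$, correspond to the faces of $K$. In particular, the hull has at most $h+2$ vertices. Theorem 2 gives the neighbors and, by polarity, the faces of the cell.

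A convex hull of $n$ points with $H$ vertices can be computed in $O(n\log H)$ time for $d=2,3$ [13], and in $O(n^{\lfloor d/2\rfloor})$ time for $d\ge4$ [14]. The other steps of Algorithm 1 take linear time.

(b) The structure of Brodal and Jacob [15] maintains a planar point set in linear space, with $O(\log n)$ amortized time per insertion or deletion. In $O(\log n)$ time it finds the extreme point in a given direction, or the hull neighbors of a given hull vertex. The vertices of $K$ are those of $\operatorname{conv}(\{0\}\cup\phi(\mathbb P))$ on the upstream chain from the highest to the lowest vertex. There are at most $h+1$ of them, so $O(h)$ queries list them. ∎

**Proof of Theorem 4.** Assumption 2 holds almost surely in each part.

(a) By (3), a point $r$ dominates $p=(x,y)$ iff it lies on or directly upstream of the segment $p^1p$. Within the square, such points form a trapezoid with parallel sides $1+a$ and $1+x$ and height $|y-b|$. Its probability is $|y-b|(2+a+x)/8$. Hence
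$$\mathrm E|\mathcal N_G(p^1)|=\frac{n-1}{4}\int_{-1}^1\!\int_{-1}^1\Big(1-\frac{|y-b|(2+a+x)}8\Big)^{n-2}dy\,dx .$$
Integrating separately over $y>b$ and $y<b$ gives (4). Each bracket in (4) increases to 1, so the limit is $4\int_{-1}^1(2+a+x)^{-1}dx=4\ln\frac{3+a}{1+a}$.

(b) By (a) and monotone convergence, the first limit is
$$\frac12\int_{-1}^14\ln\frac{3+a}{1+a}\,da=8\ln2 .$$
Let $m$ be the number of edges of the neighbor graph. By symmetry and Theorem 1(b), $\mathrm E|\mathcal N_V(p^1)|=2\,\mathrm Em/n<4$. It remains to bound $m$ from below.

Almost surely no four cells share a point. Indeed, by (9), this would make four of the points $(x_p,y_p,y_p^2)$ coplanar, which is a nontrivial polynomial condition.

Let $p$ be a generator interior to $\operatorname{conv}P$, and apply Theorem 2 with $p$ as the origin. Each $\phi(r)$ is a positive multiple of $r$, so $0$ is interior to $K$ and $K^\circ$ is a bounded polygon. On the cell, $J(p,q)=-Bx_{\omega(q)}$. No $\phi(r)$ is parallel to $e_1$, so this energy has a unique maximizer $q_p$, which corresponds to a vertex of $K^\circ$. The two edges at that vertex belong to neighbors $r$ and $s$, and $-e_1$ is a positive combination of $\phi(r)$ and $\phi(s)$. Thus $p$ has the middle ordinate among the three generators whose cells contain $q_p$. We say that $p$ *selects* $r$ and $s$.

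Suppose that $p$ and $r$ select each other. Then $q_p$ and $q_r$ both lie in $V(p)\cap V(r)$, where the two energies agree. Uniqueness of the maximizers gives $q_p=q_r$. Both $p$ and $r$ would then have the middle ordinate in the same triple, which is impossible.

Hence $m\ge2(n-H)$, where $H$ is the number of generators on the boundary of $\operatorname{conv}P$. For uniform points in a square, $\mathrm EH=O(\log n)$ [16]. This proves (b).

(c) By (3), dominance by a single point requires $y_p$ and $y_r$ to be parallel. For $d\ge3$ this has probability zero, so $\mathcal N_G(p^1)=\mathbb P$ almost surely.

Cover $\mathbb R^{d-1}$ by cones $C_1,\dots,C_k$ with nonempty interiors, such that any two vectors in the same cone form an angle of at most $\pi/3$. Condition on $p\in\mathbb P$, put $\rho=|y_p|/3$, and let
$$A_l=\{r\in[-1,1]^d:\ x_r\le-\tfrac12,\ y_r\in C_l,\ |y_r|\le\rho\}.$$
Each $A_l$ has probability at least $\kappa|y_p|^{d-1}$, where $\kappa>0$ depends only on $d$.

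Suppose that every $A_l$ contains a generator. Take $q=(x,z)\in V(p^1)$ with $\tau=j(q)>0$, choose $l$ with $z\in C_l$, and let $r$ be a generator in $A_l$. By (8),
$$|y_r|^2\ge2z\cdot y_r-2\tau x_r\ge|z||y_r|+\tau .$$
So $|z|\le\rho$ and $\tau\le\rho^2$. Consequently
$$|y_p|^2-2z\cdot y_p+2\tau x_p\ge9\rho^2-6\rho^2-2\rho^2>0,$$
and $p$ is not a neighbor. A union bound over the cones now gives
$$\mathrm E|\mathcal N_V(p^1)|\le\frac{(n-1)k}{2^{d-1}}\int_{[-1,1]^{d-1}}\exp\big(-\kappa(n-2)|y|^{d-1}\big)\,dy=O(1).\qquad∎$$
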